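\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\def\m #1{\boldsymbol{#1}}
\def\bC{\mathbb{C}}
\def\bK{\mathbb{K}}
\def\bT{\mathbb{T}}
\def\cB{\mathcal{B}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cX{\mathcal{X}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\ord}{ord}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{Sharp Asymptotic Order Limit of Linear Low Rank Models for Multidimensional Spectral Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many undamped spectral components a low rank matrix can handle when it is formed from $L$ snapshots on a $d$-dimensional grid of $N$ points. We consider all matrices whose entries are linear in the samples and their conjugates. Let $\kappa=(1+(2L)^{-1/d})^{-d}$, fix $d$, and let all sides of the grid grow. We show that the rank of any such matrix is at most $(1+o(1))\kappa N$ times the largest rank produced by one component. The double Hankel matrix attains this limit. We then treat subspace methods, for which the rank need not be proportional to the number of components. For $d\geq2$ and equal sides, one such matrix that resolves every order up to $(1+\epsilon)\kappa N$ must have $\exp(\Omega(N^{1-1/d}))$ rows and columns. Without conjugates, both results hold with $L$ in place of $2L$. For a single snapshot the limit is about $0.343N$ in 2-D and $\kappa$ decays exponentially in $d$, although about $2N/(d+2)$ components are identifiable. We also show that no rank constraint with entries polynomial in the signal and its conjugate can exclude the mirrored pole pairs admitted by the double Hankel model.
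\end{abstract}

\section{Introduction}
In spectral compressed sensing, a signal on a regular grid is recovered by using the fact that it is a sum of few sinusoids. On an $N_1\times\dots\times N_d$ grid with $N=\prod_iN_i$ points and all $N_i\geq 2$, the noiseless data from $L$ snapshots form the $N\times L$ matrix
\begin{equation}
\m Y=\sum_{k=1}^K\m a(\m z_k)\m s_k^T,\qquad \m z_k\in\bT^d,\quad \m s_k\in\bC^L. \label{eq:model}
\end{equation}
Here $\bT$ is the unit circle, and $\m a(\m z)$ lists the monomials $\m z^{\m j}=z_1^{j_1}\cdots z_d^{j_d}$ with $0\leq j_i\leq n_i:=N_i-1$. We call $\m z_k$ the poles, $\m s_k$ the amplitudes and $K$ the order.

A standard approach is to arrange the samples in a matrix that has low rank when $K$ is small. Subspace methods then read the poles from its range \cite{schmidt,hua}, while optimization methods constrain or penalize its rank \cite{chen}. The classical choice is the Hankel matrix. Yang and Wu \cite{yangwu} pointed out that it ignores the prior $\m z_k\in\bT^d$. Following the idea of forward-backward processing \cite{pillai}, they appended the Hankel matrix of the conjugated and reversed signal. For $d=L=1$, this double Hankel model raises the largest order from about $N/2$ to about $2N/3$, and it forces the poles to lie on the circle or to occur in mirrored pairs. They asked for better models that keep its low complexity, meaning that the signal is the only variable.

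In dimension two and above there appears to be much room for a better model. For $L=1$ and $d=2$, the double Hankel matrix saturates at $K\approx0.343N$, whereas the signal is identifiable up to $K\approx0.5N$. For $d=4$ the two figures are $0.087N$ and $0.333N$. There are also many candidates to try. One may use further copies, other windows, arbitrary weights, or matrices in which each component has rank greater than one. Matrices of the last kind do outperform Hankel-type matrices in related tensor problems \cite{lo}. This paper shows that no such redesign improves the leading constant, in the senses made precise below.

\subsection{Main Contributions of This Paper}
We call a matrix a \emph{linear model} if its entries are linear in $\m Y$ and $\overline{\m Y}$. Let
\begin{equation}
\kappa=\left(1+T^{-1/d}\right)^{-d}, \label{eq:kappa}
\end{equation}
where $T=2L$ in general and $T=L$ for models that do not use $\overline{\m Y}$.

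The first contribution is a bound for linear models of any size (Theorem \ref{thm:rank}). If one component produces rank at most $r$, then no data produce rank greater than $(1+o(1))r\kappa N$, for fixed $d$ and growing sides. Beyond this limit the usual constraint ``rank at most $rK$'' is satisfied by all data. The double Hankel model attains the limit with $T=2L$, and the Hankel model attains it with $T=L$.

The second contribution is a size lower bound for subspace methods (Theorem \ref{thm:sub} and Corollary \ref{cor:size}). No relation between rank and order is assumed. We require only that the range of the matrix accept the true components and reject some other candidate. For $d\geq2$ and large equal sides, a linear model that does so at every order up to $(1+\epsilon)\kappa N$ has size $\exp(\Omega(N^{1-1/d}))$. The result uses no complexity-theoretic hypothesis.

As a short complement, we show that the mirrored pole pairs of \cite{yangwu} satisfy every polynomial equation that holds for all undamped signals of the same order (Proposition \ref{prop:mirror}). This answers the question of excluding them in the negative for rank constraints without auxiliary variables.

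\subsection{Related Work}
The number of multidimensional components that algebraic methods can retrieve was raised in \cite{jiang,liusid,liuliu}. In particular, Liu and Liu \cite{liuliu} combined forward-backward processing with an optimized window, so the attainability of \eqref{eq:kappa} is known. The converse is what is new here. Uniqueness of the decomposition, as opposed to retrieval from a matrix, is studied in \cite{sorensen} and follows in a wide range from \cite{lp,mm}.

Limits of linear matrix constructions are known in algebraic complexity as barriers for rank methods. They have been derived by symbolic factorization \cite{egow,gmow} and through cactus varieties \cite{galazka,buczynski}; see \cite{lovitz} for a recent barrier for three-way tensors. These results mainly address many variables and a fixed degree. Our regime is the opposite one, and to our knowledge they do not give its leading constant. Even for homogeneous forms of large degree, the bound in \cite[Theorem 1.11]{gmow} is about twice what the Hankel-type matrix achieves. Moreover, these barriers bound a ratio of two ranks, so they do not cover the setting of Theorem \ref{thm:sub}.

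Several ingredients of our proofs are borrowed. Factoring the matrix of one symbolic component and expanding the factors is the starting point of \cite{egow}. Lemma \ref{lem:fact} uses the Harder--Narasimhan filtration of a matrix space, the theory of noncommutative rank \cite{fr,iqs}, and a zero block argument going back to \cite{flanders}. Lemma \ref{lem:deg} uses a toric degeneration, a tool familiar from interpolation theory \cite{draisma,lp}. Comparing the degree of a determinant with its order of vanishing is the classical Wronskian method.

\subsection{Notation and Organization}
Vectors and matrices are in boldface. We write $\overline{\m A}$, $\m A^T$ and $\m A^H$ for the conjugate, the transpose and the conjugate transpose, and $\otimes$ and $\wedge$ for the Kronecker and exterior products. We set $\m n=(n_1,\dots,n_d)$, $N_{\min}=\min_iN_i$ and $N_{\max}=\max_iN_i$. The generic rank of a polynomial matrix is its rank over the field of rational functions. The degree of a polynomial vector is the largest degree of its entries.

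Section \ref{sec:models} defines linear models and records their basic properties. Section \ref{sec:limit} presents the two main theorems, and Section \ref{sec:concl} concludes. The main theorems are proved in the Appendix.

\section{Linear Low Rank Models} \label{sec:models}

\subsection{Definitions}
A linear model is a nonzero real-linear map $\cL:\bC^{N\times L}\to\bC^{p\times q}$, with $p$ and $q$ arbitrary. Its \emph{component rank} is
\begin{equation}
r=\max_{\m z\in\bT^d,\ \m s\in\bC^L}\rank\cL\left(\m a(\m z)\m s^T\right).
\end{equation}
Since rank is subadditive, every signal \eqref{eq:model} belongs to
\begin{equation}
S_{\cL}(K)=\left\{\m Y\in\bC^{N\times L}:\ \rank\cL(\m Y)\leq rK\right\}. \label{eq:SL}
\end{equation}
This is the feasible set of the low rank optimization model associated with $\cL$.

A subspace method uses the range of $\cL(\m Y)$, which is also the range of the smoothed covariance $\cL(\m Y)\cL(\m Y)^H$. The following definition states the least that a MUSIC-type test needs.

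\begin{defn} \label{def:res}
The model $\cL$ \emph{resolves order $K$} if, on a set of parameters in \eqref{eq:model} of positive measure,
\begin{enumerate}
\item $\range\cL(\m a(\m z_k)\m s_k^T)\subseteq\range\cL(\m Y)$ for all $k$, and
\item $\range\cL(\m a(\m z)\m s^T)\not\subseteq\range\cL(\m Y)$ for some $\m z\in\bT^d$ and $\m s\in\bC^L$.
\end{enumerate}
\end{defn}

\subsection{Polynomial Form}
Let $\m J$ be the reversal $\m j\mapsto\m n-\m j$ of the grid, and let $\m Y_e=[\m Y\,|\,\m J\overline{\m Y}]\in\bC^{N\times T}$ with $T=2L$. Every linear model can be written as $\cL(\m Y)=\widetilde\cL(\m Y_e)$, where $\widetilde\cL$ is complex-linear. With $z_i^\star=1/\overline z_i$, we have
\begin{equation}
\m J\overline{\m a(\m z)}=\overline{\m z}^{\m n}\m a(\m z^\star). \label{eq:mirror}
\end{equation}
Hence \eqref{eq:model} gives
\begin{equation}
\m Y_e=\sum_{k=1}^K\m a(\m z_k)\m w_k^T,\qquad \m w_k=\left(\m s_k,\ \m z_k^{-\m n}\overline{\m s}_k\right)\in\bC^T. \label{eq:ext}
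\end{equation}
If $\cL$ is complex-linear, we may instead take $T=L$, $\m Y_e=\m Y$ and $\m w_k=\m s_k$. In both cases we write $\m u=(\m w,\m z)$ and define
\begin{equation}
\m M(\m u)=\widetilde\cL\left(\m a(\m z)\m w^T\right),\qquad\text{so that}\qquad\cL(\m Y)=\sum_{k=1}^K\m M(\m u_k).
\end{equation}
The polynomial matrix $\m M$ is linear in $\m w$ and has degree at most $n_i$ in $z_i$.

A polynomial in $(\m s,\overline{\m s})$ that vanishes identically has zero coefficients, and so does a polynomial that vanishes on a torus. Therefore a nonzero polynomial in $\m u_1,\dots,\m u_K$ becomes, through \eqref{eq:ext}, a nonzero real-analytic function on the connected manifold $(\bT^d\times\bC^L)^K$. Its zero set then has measure zero. We refer to this fact as the \emph{density property}. It implies that $r$ is the generic rank of $\m M$.

\subsection{Hankel and Double Hankel Models}
Choose $N_{i,1}+N_{i,2}=N_i+1$, and let $\cH\m y=[y_{\m j+\m j'}]$ be the $d$-level Hankel matrix with $0\leq j_i<N_{i,1}$ and $0\leq j_i'<N_{i,2}$. With $\m y_1,\dots,\m y_T$ the columns of $\m Y_e$, consider
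\begin{equation}
\cL(\m Y)=\left[\cH\m y_1\,|\,\cdots\,|\,\cH\m y_T\right]. \label{eq:dh}
\end{equation}
This is the Hankel model for $T=L$ and the double Hankel model for $T=2L$. The following fact is essentially known \cite{liuliu,yangwu}.

\begin{prop} \label{prop:ach}
Let $N_{i,1}=\lceil\kappa^{1/d}N_i\rceil$. Then \eqref{eq:dh} has $r=1$. For every $K<\kappa N$, it has rank $K$ for almost all parameters and resolves order $K$.
\end{prop}
\begin{IEEEproof}
We have $\m M(\m u)=\m a_1(\m z)(\m w\otimes\m a_2(\m z))^T$, where $\m a_1$ and $\m a_2$ list the monomials of the two windows. Since $1-\kappa^{1/d}=(\kappa/T)^{1/d}$, both factors have length at least $\kappa N$. The entries of each factor are distinct monomials, so its values at $K$ generic points are linearly independent. By the density property, for almost all parameters the range of $\cL(\m Y)$ is the $K$-dimensional span of the $\m a_1(\m z_k)$. As $K<p$, it does not contain every $\m a_1(\m z)$, $\m z\in\bT^d$.
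\end{IEEEproof}

The double Hankel model admits pairs of poles $\{\m z,\m z^\star\}$ off the torus \cite{yangwu}. The same is true of any alternative.

\begin{prop} \label{prop:mirror}
Suppose that a polynomial in $\m Y$ and $\overline{\m Y}$ vanishes on all signals \eqref{eq:model} of order $K$. Then it vanishes on every signal with $K'$ poles on $\bT^d$ and $K''$ pairs $\{\m z,\m z^\star\}$, where $K'+2K''\leq K$ and the amplitudes are arbitrary.
\end{prop}
\begin{IEEEproof}
Write the polynomial as $f(\m Y_e)$ with $T=2L$. By the density property, $f(\sum_{k\leq K}\m a(\m z_k)\m w_k^T)=0$ for all complex $\m z_k$ and $\m w_k$. By \eqref{eq:mirror}, the matrix $\m Y_e$ of each stated signal has this form.
\end{IEEEproof}

Applied to minors, the proposition shows that these signals satisfy every valid upper bound on the rank of a matrix with entries polynomial in $\m Y$ and $\overline{\m Y}$. Excluding them requires inequalities or auxiliary variables, as in the positive semidefinite Toeplitz model \cite{tang}.

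\section{Order Limit of Linear Models} \label{sec:limit}

\subsection{Limit for Low Rank Optimization}
Our first theorem places no restriction on $p$, $q$ or $r$.

\begin{thm} \label{thm:rank}
Every linear model satisfies $\rank\cL(\m Y)\leq rK^\star$ for all $\m Y\in\bC^{N\times L}$, where
\begin{equation}
K^\star=\kappa\cdot\inf_{h>0}\ (h+d+1)^d\prod_{i=1}^d\left\lceil\frac{n_i}{h}\right\rceil. \label{eq:Kstar}
\end{equation}
Consequently, $S_{\cL}(K)=\bC^{N\times L}$ for $K\geq K^\star$.
\end{thm}

Taking $h=\sqrt{(d+1)N_{\min}}$ gives
\begin{equation}
K^\star\leq\kappa N\left(1+\sqrt{(d+1)/N_{\min}}\right)^{2d},
\end{equation}
which matches Proposition \ref{prop:ach} as $N_{\min}\to\infty$, uniformly in $L$. If all sides are equal, then $h=n_1$ gives the tighter bound
\begin{equation}
K^\star\leq\kappa(N_1+d)^d. \label{eq:cube}
\end{equation}
For $d=L=1$ this is $2(N+1)/3$, which the double Hankel matrix attains exactly when $3$ divides $N+1$.

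\subsection{Limit for Subspace Methods}
Theorem \ref{thm:rank} does not by itself limit subspace methods. The ranges of different components may overlap, so that the first component adds $r$ to the rank while later ones add much less. The rank then stays far below $rK$, and the range may still identify the poles. The next theorem covers this possibility.

\begin{thm} \label{thm:sub}
Let $d\geq2$ and $\epsilon>0$. There is a constant $C$, depending only on $d$ and $\epsilon$, such that the following holds if $N_{\min}\geq C$. For every linear model, the number of orders $K>(1+\epsilon)\kappa N$ that it resolves is at most
\begin{equation}
CN_{\max}\log(rN_{\max}). \label{eq:count}
\end{equation}
\end{thm}

\begin{cor} \label{cor:size}
Let $d\geq2$ and $\epsilon>0$, and let $N_1=\dots=N_d$ be sufficiently large in terms of $d$ and $\epsilon$. If a linear model resolves every order up to $(1+\epsilon)\kappa N$, then
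\begin{equation}
\min\{p,q\}\geq r\geq\exp\left(cN^{1-1/d}\right),
\end{equation}
where $c>0$ depends only on $d$ and $\epsilon$.
\end{cor}
\begin{IEEEproof}
Theorem \ref{thm:sub} with $\epsilon/2$ gives $\epsilon\kappa N/2-1\leq CN_1\log(rN_1)$. It remains to note that $\kappa\geq2^{-d}$ and $\log N_1=o(N/N_1)$.
\end{IEEEproof}

One matrix has to serve all orders when $K$ is not known in advance, which is the setting of the convex approaches in \cite{yangwu}. In this setting there is a sharp transition. A matrix with $O(N)$ rows resolves all orders below $\kappa N$, while a gain of any fixed percentage needs superpolynomially many rows.

Both theorems are proved by constructing nonzero polynomials in many poles. These polynomials have low degree in each pole and vanish to high order whenever a group of poles collides. The two properties together bound the number of poles. For Theorem \ref{thm:sub}, the overlap of ranges can cancel the vanishing. We charge each cancellation to the decrease of an integer potential, which can happen at only a few orders.

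\subsection{Comparison With Identifiability}
For $L=1$, \eqref{eq:ext} is a sum of $K$ points on the Segre--Veronese variety of $(\mathbb P^1)^{d+1}$ with multidegree $(1,n_1,\dots,n_d)$. If all $N_i\geq3$, the secant varieties of this smooth variety have the expected dimension \cite[Theorem 2.2]{lp}. By \cite[Theorem 1.5]{mm}, a generic such sum is then unique when $(K+1)(d+2)\leq2N$. By the density property, almost every undamped signal with $K\leq2N/(d+2)-1$ is identifiable.

Table \ref{tab:cmp} compares the limits. The gap is also visible at finite sizes. On a $100\times100$ grid with $L=1$, the double Hankel matrix with $N_{1,1}=N_{2,1}=59$ reaches rank $3481$. By \eqref{eq:cube}, every linear model has rank below $3571r$. Yet $4999$ components are identifiable.

\begin{table}[h]
\centering
\caption{Asymptotic limits on $K/N$ for a single snapshot}
\label{tab:cmp}
\begin{tabular}{|l|c|c|c|c|c|}
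\hline
 & General $d$ & $d=1$ & $d=2$ & $d=3$ & $d=4$\\ \hline
Linear models without conjugates & $2^{-d}$ & 0.500 & 0.250 & 0.125 & 0.063\\ \hline
All linear models & $2/(1+2^{1/d})^d$ & 0.667 & 0.343 & 0.173 & 0.087\\ \hline
Identifiability & $2/(d+2)$ & 0.667 & 0.500 & 0.400 & 0.333\\ \hline
\end{tabular}
\end{table}

\section{Conclusion} \label{sec:concl}
For fixed dimension and growing sides, the double Hankel model was shown to support asymptotically the largest order among all constraints of the form \eqref{eq:SL}. For $d\geq2$ and equal sides, it is also asymptotically optimal among linear models of polynomial size that resolve all orders up to their limit.

The results concern linear models and do not assert that retrieval beyond $\kappa N$ is computationally hard. They leave open models with auxiliary variables, and matrices that are nonlinear in the data, which are known to pass the cactus barrier for tensors \cite{dm}. Theorem \ref{thm:sub} also does not exclude a small model that is tuned to one known order and has rank below $rK$ there. Finally, we do not know whether the exponent $1-1/d$ in Corollary \ref{cor:size} can be raised to $1$.

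\appendix
We prove Theorems \ref{thm:rank} and \ref{thm:sub} with the help of three lemmas. The first factors the matrix of one component and produces the constant $\kappa$. The second bounds from below the order of vanishing when poles collide. The third converts such vanishing into a bound on the number of poles.

\subsection{Weighted Factorization}
For a space $\cX$ of matrices and a subspace $U$, let $\cX U$ be the span of all $\m X\m v$ with $\m X\in\cX$ and $\m v\in U$. We use the following published result \cite{fr,iqs}.

\emph{Blow-up theorem:} Let $\cX$ be a space of square matrices over an infinite field $\bK$. If $\dim\cX U\geq\dim U$ for all subspaces $U$, then $\cX\otimes\bK^{k\times k}$ contains an invertible matrix for some $k\geq1$.

\begin{lem} \label{lem:fact}
Let $\m X(\m w,\m z)=\sum_{t=1}^Tw_t\m X_t(\m z)$ be a polynomial matrix of generic rank $\delta\geq1$. Then
\begin{equation}
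\m X=\sum_{\mu,\nu}\Xi_{\mu\nu}(\m w,\m z)\,\m c_\mu(\m z)\m e_\nu(\m z)^T,
\end{equation}
where all entries are rational and each of the families $\{\m c_\mu\}$ and $\{\m e_\nu\}$ is linearly independent over $\bC(\m z)$. Moreover, there are weights $\theta_\mu,\theta'_\nu\in[0,1]$ such that
\begin{gather}
\theta_\mu+\theta'_\nu\geq1\quad\text{whenever }\Xi_{\mu\nu}\neq0, \label{eq:cover}\\
\Theta+\Theta'\leq\kappa\delta,\quad\text{where }\Theta=\sum_\mu\theta_\mu^{d+1},\quad\Theta'=\sum_\nu(\theta_\nu')^{d+1}. \label{eq:cost}
\end{gather}
\end{lem}

\begin{IEEEproof}
Let $\bK=\bC(\m z)$ and let $\cX$ be the $\bK$-span of the $\m X_t$. Divide the domain by the common kernel of $\cX$, and restrict the codomain to its total image. Choose a nonzero subspace $U_1$ minimizing $\dim\cX U/\dim U$. Pass to the quotients by $U_1$ and $\cX U_1$, and repeat until the domain is exhausted.

In bases adapted to this process, $\m X$ becomes a block upper triangular matrix $\m\Xi$. The changes of basis supply the vectors $\m c_\mu$ and $\m e_\nu$. Let the $b$th diagonal block have size $p_b\times q_b$ and generic rank $\rho_b$, so that $\sum_b\rho_b\leq\delta$. By the minimal choices, the ratios $p_b/q_b$ are positive and nondecreasing, and the matrix space $\cB$ of the $b$th diagonal block satisfies
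\begin{equation}
\dim\cB U\geq(p_b/q_b)\dim U\quad\text{for all }U\subseteq\bK^{q_b}. \label{eq:semistable}
\end{equation}
In particular, $\cB$ has no common kernel and its total image is $\bK^{p_b}$. Hence $1/T\leq p_b/q_b\leq T$.

We claim that
\begin{equation}
\frac{p_bq_b}{p_b+q_b}\leq\frac{T}{T+1}\rho_b. \label{eq:block}
\end{equation}
Consider the space $\cB\otimes\bK^{q_b\times p_b}$ of square matrices. Given a subspace $W$ of its domain, let $U$ be the smallest subspace with $W\subseteq U\otimes\bK^{p_b}$. The image of $W$ is $\cB U\otimes\bK^{q_b}$, which has dimension at least $\dim W$ by \eqref{eq:semistable}. Let $\m B_1,\dots,\m B_T$ be generic members of $\cB$, so that they span $\cB$ and each has rank $\rho_b$. By the blow-up theorem, for some $k$ the polynomial
\[
\det\Big(\sum_{t=1}^T\m B_t\otimes\m G_t\Big)
\]
in the entries of the $kq_b\times kp_b$ matrices $\m G_t$ is nonzero. It is homogeneous of degree $kp_bq_b$.

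Fix $t$ and choose bases in which $\m B_t$ is the $\rho_b\times\rho_b$ identity bordered by zeros. For $\m B\in\cB$, the matrix $\m B_t+\tau\m B$ has rank at most $\rho_b$ for all $\tau$. The terms linear in $\tau$ of its minors show that the lower right $(p_b-\rho_b)\times(q_b-\rho_b)$ block of $\m B$ is zero. In each nonzero term of the determinant, the last $kq_b(p_b-\rho_b)$ rows and the last $kp_b(q_b-\rho_b)$ columns therefore contribute distinct entries, none of which involves $\m G_t$. The degree in $\m G_t$ is thus at most $k(\rho_b(p_b+q_b)-p_bq_b)$. Summing over $t$ gives
\[
p_bq_b\leq T\left(\rho_b(p_b+q_b)-p_bq_b\right),
\]
which is \eqref{eq:block}.

Give the rows of block $b$ the weight $\vartheta_b=q_b^{1/d}/(p_b^{1/d}+q_b^{1/d})$, and give its columns the weight $1-\vartheta_b$. Since $\vartheta_b$ is nonincreasing and $\m\Xi$ is block upper triangular, \eqref{eq:cover} holds. Block $b$ contributes to $\Theta+\Theta'$ the amount
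\[
p_b\vartheta_b^{d+1}+q_b(1-\vartheta_b)^{d+1}=\frac{p_bq_b}{p_b+q_b}\left(\vartheta_b^d+(1-\vartheta_b)^d\right).
\]
The last factor is convex in $\vartheta_b$. It is therefore largest when $p_b/q_b=T^{\pm1}$, where it equals $(1+T)/(1+T^{1/d})^d$. By \eqref{eq:block}, the contribution is at most $\kappa\rho_b$. This proves \eqref{eq:cost}.
\end{IEEEproof}

\subsection{Vanishing at Colliding Poles}
Let $F$ be a rational function of $\m u_1,\dots,\m u_k$, and let $I\subseteq\{1,\dots,k\}$. Substitute $\m z_j=\m z+t\m x_j$ for $j\in I$, where $\m z$, $\m x_j$ and $t$ are new indeterminates. We denote by $\ord_IF$ the order of the result at $t=0$. For a vector we take the minimum over its entries.

Orders add under multiplication by a scalar function, and the order of a sum is at least the smallest order of its terms. A nonzero function that involves at most one $\m z_j$ with $j\in I$ has order zero. For a polynomial, $\ord_IF\geq\omega$ means that all derivatives of order less than $\omega$ in $(\m z_j)_{j\in I}$ vanish wherever these poles coincide.

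\begin{lem} \label{lem:van}
Let $\m c_\mu(\m z)$ be rational vectors with weights $\theta_\mu\geq0$, and let $\Theta=\sum_\mu\theta_\mu^{d+1}$. For any index sets $Q_j$, $j\in I$, and any $\lambda>0$,
\begin{equation}
\ord_I\bigwedge_{j\in I}\bigwedge_{\mu\in Q_j}\m c_\mu(\m z_j)\geq\sum_{j\in I}\sum_{\mu\in Q_j}\left(\lambda\theta_\mu-\frac d2\right)-\frac{\lambda^{d+1}}{(d+1)!}\Theta.
\end{equation}
\end{lem}
\begin{IEEEproof}
Write $\m c_\mu(\m z+t\m x_j)=\sum_{\m\alpha}t^{\|\m\alpha\|_1}\m x_j^{\m\alpha}\m c_{\mu,\m\alpha}(\m z)$ and expand the exterior product. A nonzero term cannot contain the same Taylor coefficient twice. For each $\mu$, the multi-indices used in such a term are therefore distinct. Let $\Omega_\mu$ be the union of their unit cubes $\m\alpha+[0,1)^d$. Summing over these multi-indices gives
\[
\sum_{\m\alpha}\left(\lambda\theta_\mu-\frac d2-\|\m\alpha\|_1\right)=\int_{\Omega_\mu}\left(\lambda\theta_\mu-\|\m v\|_1\right)\mathrm d\m v\leq\int_{\m v\geq\m 0}\left(\lambda\theta_\mu-\|\m v\|_1\right)_+\mathrm d\m v=\frac{(\lambda\theta_\mu)^{d+1}}{(d+1)!}.
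\]
Summing over $\mu$ yields the stated lower bound on the power of $t$.
\end{IEEEproof}

\subsection{From Vanishing to a Bound on the Number of Poles}
\begin{lem} \label{lem:deg}
Let $F(\m u_1,\dots,\m u_k)$ be a nonzero polynomial, or polynomial vector, of degree at most $D_i$ in the $i$th coordinate of every $\m z_j$. Let $h>0$ and let $\ell$ be a positive integer. If $\ord_IF>\frac{d}{d+1}\ell h$ for every $I$ of size $\ell$, then
\begin{equation}
k\leq(\ell-1)\,d!\prod_{i=1}^dm_i,\qquad m_i=\max\left\{1,\left\lceil D_i/h\right\rceil\right\}. \label{eq:excl}
\end{equation}
\end{lem}
\begin{IEEEproof}
By taking a nonzero entry and a nonzero coefficient with respect to the $\m w_j$, we may assume that $F$ is a scalar polynomial in the $\m z_j$. Suppose that \eqref{eq:excl} fails.

The hyperplanes $v_i=mh$ and $v_i-v_{i'}=mh$, with $m$ an integer, cut the box $\prod_i[0,m_ih]$ into $d!\prod_im_i$ closed simplices. Let $\psi(\m v)$ be the sum of $|v_i-mh|$ and $|v_i-v_{i'}-mh|$ over those hyperplanes that meet the box. On each simplex, $\psi$ agrees with an affine function with integer gradient. Outside that simplex, $\psi$ is strictly larger than this affine function.

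Choose a monomial $\prod_j\m z_j^{\m\alpha_j}$ of $F$ that maximizes $\sum_j\psi(\m\alpha_j)$. Choose simplices $\Sigma_j\ni\m\alpha_j$, and let $\m\xi_j$ be the corresponding gradients. Every monomial $\prod_j\m z_j^{\m\beta_j}$ of $F$ satisfies
\[
\sum_j\langle\m\xi_j,\m\beta_j-\m\alpha_j\rangle\leq\sum_j\left(\psi(\m\beta_j)-\psi(\m\alpha_j)\right)\leq0,
\]
and the left side is zero only if $\m\beta_j\in\Sigma_j$ for all $j$. Hence, with coordinatewise scaling,
\[
F_\infty=\lim_{\tau\to\infty}\tau^{-\sum_j\langle\m\xi_j,\m\alpha_j\rangle}F\left(\tau^{\m\xi_1}\m z_1,\dots,\tau^{\m\xi_k}\m z_k\right)
\]
is a nonzero polynomial in which the exponents of $\m z_j$ lie in $\Sigma_j$.

By the pigeonhole principle, there is a set $I$ of size $\ell$ on which all $\Sigma_j$ equal one simplex $\Sigma$. The poles indexed by $I$ are scaled in the same way. The vanishing of derivatives is therefore preserved by the scaling and by the limit, so $\ord_IF_\infty\geq\omega:=\ord_IF$. Fix the other poles at values for which $F_\infty$ remains nonzero.

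After permuting coordinates, $\Sigma$ is a translate of $\{h\geq v_1\geq\dots\geq v_d\geq0\}$. In each remaining pole, substitute $z_1=\zeta_1$ and $z_i=\zeta_i/\zeta_{i-1}$ for $i\geq2$. This maps $\Sigma$ to a translate of $\{\m v\geq\m 0:\|\m v\|_1\leq h\}$. Dividing by a Laurent monomial, we obtain a nonzero polynomial of total degree at most $\lfloor h\rfloor$ in each $\m\zeta_j$, $j\in I$. Homogenize it to a form $G$ of degree $\lfloor h\rfloor$ in each of $\ell$ vectors in $\bC^{d+1}$. The form $G$ vanishes to order at least $\omega$ at every point $(\m v,\dots,\m v)$ with nonzero coordinates. By continuity, it does so for every $\m v\in\bC^{d+1}$.

Take any monomial of $G$. One of the $d+1$ coordinates accounts for at least $\ell\lfloor h\rfloor/(d+1)$ of its degree. Set that coordinate to $1$ in all $\ell$ vectors, which keeps distinct monomials distinct. The resulting polynomial vanishes to order at least $\omega$ at the origin, but it contains a monomial of degree at most $\frac d{d+1}\ell h<\omega$. This is a contradiction.
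\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:rank}}
Let $k=\rank\cL(\m Y)\geq1$. Fix a nonsingular $k\times k$ submatrix, and denote restriction to its rows and columns by a hat. Let $F(\m u_1,\dots,\m u_k)$ be the coefficient of $\tau_1\cdots\tau_k$ in $\det(\sum_j\tau_j\widehat{\m M}(\m u_j))$.

This coefficient is a multilinear form in $k$ matrices, and it equals $k!\det\m X$ when all of them equal $\m X$. The matrices $\m a(\m z)\m w^T$ span $\bC^{N\times T}$, so $\cL(\m Y)$ is a linear combination of values of $\m M$. It follows that $F\neq0$. Its degree in the $i$th coordinate of each $\m z_j$ is at most $n_i$.

Apply Lemma \ref{lem:fact} to $\m M$, with $\delta=r$. By multilinearity, $F$ is a sum of terms
\[
\Big(\prod_{j=1}^k\Xi_{\mu_j\nu_j}(\m u_j)\Big)\det\left[\widehat{\m c}_{\mu_1}(\m z_1)|\cdots|\widehat{\m c}_{\mu_k}(\m z_k)\right]\det\left[\widehat{\m e}_{\nu_1}(\m z_1)|\cdots|\widehat{\m e}_{\nu_k}(\m z_k)\right].
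\]
Given $h>0$, set
\[
\ell=\left\lfloor\kappa r(h+d+1)^d/d!\right\rfloor+1,\qquad\lambda=\left(\frac{d!\,\ell}{\kappa r}\right)^{1/d}>h+d+1.
\]
For $|I|=\ell$, apply Lemma \ref{lem:van} to the columns indexed by $I$ in both determinants. By \eqref{eq:cover} and \eqref{eq:cost},
\[
\ord_IF\geq\lambda\ell-d\ell-\frac{\lambda^{d+1}}{(d+1)!}\kappa r=\frac{d\ell}{d+1}(\lambda-d-1)>\frac d{d+1}\ell h.
\]
Lemma \ref{lem:deg} now gives $k\leq\kappa r(h+d+1)^d\prod_i\lceil n_i/h\rceil$, as claimed. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sub}}
The \emph{Pl\"ucker vector} of a subspace over a field of rational functions is the exterior product of a basis, scaled to have coprime polynomial entries. It is unique up to a constant factor. Any polynomial vector proportional to it is a polynomial multiple of it.

Fix an integer $\ell$, to be specified at the end, such that
\begin{equation}
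\lambda:=(d!\,\ell/\kappa)^{1/d}>2d+2. \label{eq:lambda}
\end{equation}

\emph{Step 1: A nonincreasing potential.} Let $R_k$ be the generic rank of $[\m M(\m u_1)|\cdots|\m M(\m u_k)]$, and let $\m A_k(\m u_1,\dots,\m u_k)$ be the Pl\"ucker vector of its column space. We set $R_0=0$ and $\m A_0=1$. By symmetry and the submodularity of rank, the increments $\delta_k=R_k-R_{k-1}$ are nonincreasing, with $\delta_1=r$.

Permuting the arguments changes $\m A_k$ only by a constant factor. Its degree $D_{k,i}$ in the $i$th coordinate of $\m z_j$ is therefore independent of $j$. The exterior product of $\m A_{k-1}$ with $\delta_k$ suitable columns of $\m M(\m u_k)$ is a nonzero polynomial multiple of $\m A_k$. Comparing degrees in $\m z_k$ gives $D_{k,i}\leq\delta_kn_i$. Comparing degrees in $\m z_1$ gives $D_{k,i}\leq D_{k-1,i}$ for $k\geq2$. Hence
\begin{equation}
\Phi_k:=\delta_k+\sum_{i=1}^dD_{k,i}\quad\text{is nonincreasing, and}\quad\Phi_k\leq dN_{\max}\delta_k. \label{eq:pot}
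\end{equation}

\emph{Step 2: Deflation at a resolved order.} Suppose that $\cL$ resolves order $K$. By the density property, Definition \ref{def:res} holds at a parameter where both $\sum_{j\leq K}\m M(\m u_j)$ and $[\m M(\m u_1)|\cdots|\m M(\m u_K)]$ have their generic ranks. Its first condition shows that the sum has generic rank $R_K$. Its second condition shows that $\delta:=\delta_{K+1}\geq1$.

Let $\mathbb F\subset\bC$ be the countable field generated by the coefficients of $\m M$. We may take every $\m A_k$ to have coefficients in $\mathbb F$. Choose complex points $\m u_1^\circ,\dots,\m u_K^\circ$ whose coordinates are algebraically independent over $\mathbb F$. Substituting them for $K$ arguments preserves generic ranks, as well as degrees and orders in the remaining arguments. It also preserves coprimality, by Gauss's lemma and the invariance of greatest common divisors under field extension.

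Let $V$ be the common left null space of the $\m M(\m u_j^\circ)$. Let the rows of $\m P$ be a basis of $V$, and set
\[
\m X(\m u)=\m P\m M(\m u).
\]
This matrix has generic rank $\delta$. Moreover, for each $k\geq1$:
\begin{quote}
($\ast$) The column space of $[\m X(\m u_1)|\cdots|\m X(\m u_k)]$ has dimension $\delta_{K+1}+\dots+\delta_{K+k}$. Its Pl\"ucker vector has the same degrees and orders in these $k$ arguments as $\m A_{K+k}$.
\end{quote}
To see this, use a constant basis of $\bC^p$ whose first $R_K$ vectors span the columns of the $\m M(\m u_j^\circ)$. Then $\m P$ may be taken to delete the first $R_K$ coordinates. After the substitution, the two Pl\"ucker vectors have the same nonzero entries up to a constant.

Let $\m f(\m u)$ and $\m f'(\m u)$ be the Pl\"ucker vectors of the column and row spaces of $\m X(\m u)$. Denote their degrees in $z_i$ by $D_i$ and $D_i'$, so that $D_i=D_{K+1,i}$ by ($\ast$). The matrix of $\delta\times\delta$ minors of $\m X$ is a nonzero polynomial multiple of $\m f\m f'^T$. Therefore
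\begin{equation}
D_i+D_i'\leq\delta n_i. \label{eq:degsum}
\end{equation}

Apply Lemma \ref{lem:fact} to $\m X$. Expand $\m f$, with rational coefficients, in the products $\bigwedge_{\mu\in Q}\m c_\mu$ with $|Q|=\delta$. Let $\sigma\leq\delta$ be the least value of $\sum_{\mu\in Q}\theta_\mu$ over the terms that occur. Define $\sigma'$ in the same way from $\m f'$, $\m e_\nu$ and $\theta_\nu'$. If $Q$ occurs in $\m f$ and $Q'$ occurs in $\m f'$, then the $(Q,Q')$ minor of $\m\Xi$ is nonzero. That minor has a nonzero term in its permutation expansion, so \eqref{eq:cover} gives $\sigma+\sigma'\geq\delta$. Set
\[
h=\frac\lambda d\left((d+1)\sigma-\frac\Theta\kappa\right)-(d+1)\delta,\qquad h'=\frac\lambda d\left((d+1)\sigma'-\frac{\Theta'}\kappa\right)-(d+1)\delta.
\]
By \eqref{eq:cost},
\begin{equation}
h+h'\geq(\lambda-2d-2)\delta,\qquad h,h'\leq2\lambda\delta. \label{eq:hh}
\end{equation}
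By \eqref{eq:lambda}, we also have the identity
\begin{equation}
\lambda\ell\sigma-\frac{d\ell\delta}2-\frac{\lambda^{d+1}}{(d+1)!}\Theta=\frac d{d+1}\ell h+\frac{d\ell\delta}2, \label{eq:ident}
\end{equation}
and the same identity holds with primes.

\emph{Step 3: The row spaces.} We show that
\[
\m B(\m u_1,\dots,\m u_K)=\m f'(\m u_1)\wedge\dots\wedge\m f'(\m u_K)
\]
is nonzero. Let $V_j\supseteq V$ be the common left null space of the $\m M(\m u_l^\circ)$ with $l\neq j$. Treating its elements as row vectors, let $E_j(\m u)=\{\m v\m M(\m u):\m v\in V_j\}$. Then $\dim E_j(\m u)\leq\delta_K$ for all $\m u$, with equality at $\m u_j^\circ$.

Suppose that $\sum_j\m v_j\m M(\m u_j^\circ)=\m0$ with $\m v_j\in V_j$. Then $\m v=\sum_j\m v_j$ annihilates $\sum_j\m M(\m u_j^\circ)$. This matrix has rank $R_K$, so its left null space is exactly $V$. Hence $\m v_j\m M(\m u_j^\circ)=\m v\m M(\m u_j^\circ)=\m0$ for every $j$. The sum of the spaces $E_j(\m u_j^\circ)$ is thus direct and has dimension $K\delta_K$.

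By lower semicontinuity of rank, the sum of the $E_j(\m u_j)$ has dimension at least $K\delta_K$ for all $\m u_j$ near $\m u_j^\circ$. It is therefore still direct. Since $E_j(\m u_j)$ contains the row space of $\m X(\m u_j)$, these row spaces are independent on an open set, and $\m B\neq\m0$.

Expanding each $\m f'(\m u_j)$ and using Lemma \ref{lem:van} with \eqref{eq:ident}, we obtain
\begin{equation}
\ord_I\m B>\frac d{d+1}\ell h'\quad\text{whenever }|I|=\ell. \label{eq:ordB}
\end{equation}

\emph{Step 4: The column spaces.} Let $\m A$ be the Pl\"ucker vector in ($\ast$) for $k=\ell$, and let $I=\{1,\dots,\ell\}$. The corresponding space has a basis that takes $\delta_{K+j}$ vectors from the column space of $\m X(\m u_j)$, for each $j$. The contractions of $\m f$ with $\delta-\delta_{K+j}$ coordinate covectors span the $\delta_{K+j}$th exterior power of that column space. By multilinearity, we can choose one such contraction $\m f_j$ for each $j$ so that
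\begin{equation}
\m f_1(\m u_1)\wedge\dots\wedge\m f_\ell(\m u_\ell)=g\m A \label{eq:gA}
\end{equation}
with a nonzero polynomial $g$.

The nonzero entries of $\m f_j$ are entries of $\m f$ up to sign. By ($\ast$), the degree of $g$ in the $i$th coordinate of each $\m z_j$ is thus at most $D_{K+1,i}-D_{K+\ell,i}$. The order of a nonzero polynomial cannot exceed its total degree in the colliding poles, so
\[
\ord_Ig\leq\ell\sum_i\left(D_{K+1,i}-D_{K+\ell,i}\right).
\]
Contracting $\bigwedge_{\mu\in Q}\m c_\mu$ gives a combination of the products over subsets of $Q$. Here at most $\delta-\delta_{K+\ell}$ indices are removed, each of weight at most one. Lemma \ref{lem:van} and \eqref{eq:ident} show that the left side of \eqref{eq:gA} has order at least
\[
\frac d{d+1}\ell h+\frac{d\ell\delta}2-\lambda\ell\left(\delta-\delta_{K+\ell}\right).
\]
Subtract the bound on $\ord_Ig$, and use $\lambda\geq1$ together with ($\ast$). This gives
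\begin{equation}
\ord_I\m A_{K+\ell}\geq\frac d{d+1}\ell h+\frac{d\ell\delta}2-\lambda\ell\left(\Phi_{K+1}-\Phi_{K+\ell}\right). \label{eq:ordA}
\end{equation}
By symmetry, \eqref{eq:ordA} holds for every set $I$ of $\ell$ arguments.

\emph{Step 5: Counting the resolved orders.} Suppose that the potential decreases slowly at $K$, in the sense that
\begin{equation}
\Phi_{K+1}-\Phi_{K+\ell}<\frac{d\delta}{2\lambda}. \label{eq:slow}
\end{equation}
By \eqref{eq:ordA} and \eqref{eq:ordB}, Lemma \ref{lem:deg} applies to $\m A_{K+\ell}$ if $h>0$ and to $\m B$ if $h'>0$. Using $\max\{1,\lceil x\rceil\}\leq1+x$, the relation $d!\,\ell=\kappa\lambda^d$ and \eqref{eq:hh}, we get
\[
hK^{1/d}\leq\lambda\kappa^{1/d}\prod_i(D_i+2\lambda\delta)^{1/d},\qquad h'K^{1/d}\leq\lambda\kappa^{1/d}\prod_i(D_i'+2\lambda\delta)^{1/d}.
\]
Each inequality is trivially true if its left side is nonpositive. Add them, and use the superadditivity of the geometric mean with \eqref{eq:degsum} and \eqref{eq:hh}. The factor $\delta$ cancels, leaving
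\begin{equation}
K\leq\kappa\left(1-\frac{2d+2}\lambda\right)^{-d}\prod_i(n_i+4\lambda). \label{eq:K0}
\end{equation}
Since $2^{-d}\leq\kappa<1$, the number $\lambda$ lies between $(d!\,\ell)^{1/d}$ and $2(d!\,\ell)^{1/d}$. We can therefore choose $\ell$, and then a lower bound on $N_{\min}$, in terms of $d$ and $\epsilon$ alone, so that \eqref{eq:lambda} holds and the right side of \eqref{eq:K0} is at most $(1+\epsilon)\kappa N$.

It follows that \eqref{eq:slow} fails at every resolved order $K>(1+\epsilon)\kappa N$. By \eqref{eq:pot}, each such order satisfies
\[
\Phi_{K+1}\geq1,\qquad\Phi_{K+\ell}\leq\Phi_{K+1}\exp\left(-\frac1{2\lambda N_{\max}}\right).
\]
From any $m\geq1$ such orders, select $m'\geq m/\ell$ that are at least $\ell$ apart. Since $\Phi_k$ is nonincreasing and $\Phi_1\leq dN_{\max}r$, we obtain
\[
1\leq dN_{\max}r\exp\left(-\frac{m'-1}{2\lambda N_{\max}}\right).
\]
Hence $m\leq\ell\left(1+2\lambda N_{\max}\log(dN_{\max}r)\right)$, which gives \eqref{eq:count}. \hfill$\square$

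\end{document}
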